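# Quadratic Termination of the Chazan–Miranker Algorithm with Fewer Processors than Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many processors the parallel minimization algorithm of Chazan and Miranker needs in order to terminate on quadratics. The algorithm is run in $m$ variables with $k\le m$ processors, and the coordinate vectors are introduced in cyclical order, starting with the initial directions. It terminates for every positive definite quadratic if and only if $k\ge 2m/3$, and it then needs at most $2m-k$ cycles. For $k>m/2$ it still converges superlinearly when the Hessian is sufficiently diagonally dominant, and this fails for $k\le m/2$. With a different fixed order, $k>m/2$ gives termination for almost every quadratic. Local convergence results are deduced for smooth strictly convex functions.

**1. Introduction.** The conjugate direction methods of Powell [5] and Zangwill [10] minimize a function of $m$ variables without derivatives, by univariate minimizations made one after another. Chazan and Miranker [2] gave a method which makes $m$ such minimizations at once and reaches the minimum of a positive definite quadratic in $m$ cycles. It uses one processor for each variable. We ask whether so many are needed.

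We first recall the method. A polygonal path with $m$ edges issues from the current point. From the end of every edge, a processor minimizes in the direction of the first edge. The minima form a path with $m-1$ edges, to which the next coordinate vector in cyclical order is appended.

This description makes sense for a path with any number $k\le m$ of edges, and then $k$ processors suffice. For $k=1$ it is coordinate search. In general each direction is made conjugate only to the $k-1$ directions before it, so one expects termination to be lost as soon as $k<m$.

The smallest case shows otherwise. Take two processors in 3-space, and let the initial edges be the coordinate vectors $u_1,u_2$. The second search direction is conjugate to $u_1$ and to the third direction. The fourth direction is a combination of $u_1$ and the third, and is conjugate to the third. Hence the second, third and fourth directions are mutually conjugate, and the minimum is found in four cycles.

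Throughout, the initial edges are the first $k$ vectors of the list being introduced. We prove the following for positive definite quadratics.

(a) If $k\ge 2m/3$, the algorithm always terminates within $2m-k$ cycles, and this number is exact for almost every problem. If $k<2m/3$, then for almost every problem it never terminates.

(b) If $k>m/2$ and the Hessian satisfies a diagonal dominance condition which does not depend on $m$, the error after $t$ cycles is $O(e^{-ct^2})$ for some $c>0$. If $k\le m/2$, convergence is only linear on an open set of Hessians which comes arbitrarily close to the identity.

(c) If $k>m/2$, the cyclical order can be replaced by another fixed order for which the algorithm terminates for almost every Hessian.

The positive parts of (a) and (b) yield local quadratic convergence with restarts, and local superlinear convergence without them, for smooth strictly convex functions.

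Orthogonalization against a limited number of predecessors is an old device; see Saad [6] and Jennings and Ajiz [3]. The work closest to ours is that of Patel, Jahangoshahi and Maldonado [4, Algorithm 2], who apply it to row-action methods for linear systems. With rows taken in cyclical order their error recursion is that of Lemma 2.1 below, so (a) also says when their method is a direct one. Their theory covers full memory and no memory, and leaves the intermediate cases aside. Sun, Han and Xie [9] prove linear convergence in expectation for related truncated methods with random sketches. Sloboda [7] shortens a parallel conjugate direction method when the matrix is sparse. We know of no earlier result giving termination or superlinear convergence for these truncated recursions with a dense matrix.

Two questions remain open. For $m/2<k<2m/3$ without diagonal dominance we prove only linear convergence. For orders other than the cyclical one we prove no lower bound on $k$.

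In § 2 we define the algorithm and prove termination. In § 3 we outline the other proofs, which are given in §§ 4–7.

*Remark on cost.* If all $m$ edges are stored, a cycle of [2] can of course be executed on fewer processors in several passes. Here only $k$ edges are stored. Termination takes $k(2m-k)=m^2-(m-k)^2$ minimizations, and we do not claim that this count is the least possible.

**2. Description of algorithm and termination for $k\ge 2m/3$.** Let $u_1,\dots,u_m$ be a basis, extended by $u_{t+m}=u_t$ to all integers $t$. Let $\beta_1,\beta_2,\dots$ be positive scalars, and put $n=m-k$. We start with a point $p_0$ and the vectors $v^j=\beta_ju_j$, $j=1,\dots,k$.

In cycle $t$ the scalars $\alpha_j$ are found by the simultaneous minimizations

$$\min_{\alpha_j} f(p_{t-1}+v^1+\dots+v^j+\alpha_jv^1),\qquad j=1,\dots,k,$$

with $\alpha_j=0$ if $v^1=0$. Then

$$p_t=p_{t-1}+(1+\alpha_1)v^1,\qquad v^j\leftarrow v^{j+1}+(\alpha_{j+1}-\alpha_j)v^1\quad(j<k),\qquad v^k\leftarrow\beta_{t+k}u_{t+k}.$$

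The direction $v^1$ of cycle $t$ descends from $\beta_tu_t$. We write it as $\beta_tw_t$, and put $w_t=0$ for $t\le0$.

Until § 7, $f$ is a quadratic with positive definite Hessian $A$ and minimum at $x^*$. We use

$$\langle x,y\rangle=x^TAy,\qquad |x|^2=\langle x,x\rangle,\qquad a_{il}=\langle u_i,u_l\rangle,\qquad e_t=p_t-x^*.$$

Orthogonality in this inner product is conjugacy. Let $P_t$ be the orthogonal projection onto $w_t^\perp$. The minimum on the line through $q$ in the direction $w_t$ is $x^*+P_t(q-x^*)$. Cycle $t$ therefore gives $e_t=P_te_{t-1}$ and $v^j\leftarrow P_tv^{j+1}$, and the $\beta_t$ play no role.

LEMMA 2.1. *Any $k$ consecutive $w_t$ are mutually conjugate. The vector $w_t$ is $u_t$ minus its projection on the span of $w_{t-k+1},\dots,w_{t-1}$. The error $e_t$ is conjugate to $w_{t-k+1},\dots,w_t$, and hence to $u_t$.*

*Proof.* Let $s<t<s+k$. The vector which becomes $w_t$ is made conjugate to $w_s$ in cycle $s$. Afterwards it receives only multiples of $w_{s+1},\dots,w_{t-1}$, which are conjugate to $w_s$ by induction on $t$. Thus $k$ consecutive projections commute, and the remaining assertions follow from $w_t=P_{t-1}\cdots P_{t-k+1}u_t$ and $e_t=P_te_{t-1}$. ∎

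The lemma does not use the periodicity of the $u_t$. The usual argument for coordinate search (cf. [8]) now gives convergence for every $k$.

LEMMA 2.2. *Scale the $u_i$ so that $|u_i|=1$, and let $\mu$ be the least eigenvalue of $(a_{il})$. Then*

$$|e_{t+m}|^2\le\Big(1-\frac{\mu}{m\lceil m/k\rceil}\Big)|e_t|^2 .$$

*Proof.* For $t<s\le t+m$, the vector $e_t-e_s$ is a sum of at most $\lceil m/k\rceil$ groups of mutually conjugate steps. Hence

$$\langle e_t,u_s\rangle^2=\langle e_t-e_s,u_s\rangle^2\le\lceil m/k\rceil\,(|e_t|^2-|e_{t+m}|^2).$$

The sum of the left side over $s$ is at least $\mu|e_t|^2$. ∎

THEOREM 2.3. *If $3k\ge2m$, then $w_{n+1},\dots,w_{n+m}$ is a conjugate basis, and $p_{2m-k}=x^*$ for every $A$ and $p_0$.*

*Proof.* The hypothesis says that $2n\le k$. For $t\le m$ the vectors $w_1,\dots,w_t$ have the same span as $u_1,\dots,u_t$. Since $w_1,\dots,w_k$ are mutually conjugate, each of $w_{n+1},\dots,w_k$ is conjugate to $u_1,\dots,u_n$.

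Let $n<s<t\le n+m$. We show that $\langle w_s,w_t\rangle=0$ by induction on $t$. By Lemma 2.1 we may assume $t-s\ge k$. Then $m<t\le m+n$ and $s\le 2n\le k$. So $u_t$ is one of $u_1,\dots,u_n$, and it is conjugate to $w_s$. The difference $w_t-u_t$ is a combination of directions with indices strictly between $s$ and $t$, and these are conjugate to $w_s$ by induction.

By Lemma 2.1 the span of $w_{n+1},\dots,w_{n+m}$ contains $u_{m+1},\dots,u_{m+n}$. It therefore contains $w_1,\dots,w_n$ as well as $w_{n+1},\dots,w_m$, and is the whole space. Hence $P_{n+m}\cdots P_{n+1}=0$. ∎

**3. Outline of the remaining proofs.** The directions are rational functions of $A$. To disprove termination for almost every $A$, it is therefore enough to give, for each $t$, one matrix for which $t$ cycles do not suffice. For $m/2<k<2m/3$ we couple only four of the coordinate vectors. They behave like the example of § 1 with one vector replaced by a pair, except that the algorithm starts in the middle of the pair. The conjugacy used in that example then fails initially, and a recursion shows that it is never recovered. This is done in § 4.

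In § 5 we observe that repeating a coordinate vector reproduces old directions. This allows us to choose which direction is discarded, and leads to (c).

In § 6 we study the numbers $\langle w_s,u_l\rangle$ with $k\le l-s<m$. They are the only obstacle to the conjugacy of $m$ consecutive directions. When $k>m/2$, the symmetry of $A$ forces them to satisfy a recursion which is homogeneous after the first $m$ cycles. Diagonal dominance makes this recursion contract. The argument tolerates summable errors, and in § 7 this gives the result for convex functions.

**4. Proof that $2m/3$ cannot be lowered.** Put $M_t=P_t\cdots P_1$. In the examples we prescribe the matrix $(a_{il})$, which amounts to prescribing $A$.

LEMMA 4.1. *Suppose that for some positive definite $A$ the vectors $w_1,\dots,w_t$ are nonzero and $M_t\ne0$. Then for almost every $A$ we have $e_t\neq0$ for almost every $p_0$.*

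*Proof.* As long as the directions are nonzero, they and the projections are rational functions of $A$. A rational function which is not identically zero vanishes only on a null set. If $M_t\ne0$, then $M_te_0=0$ only for $e_0$ in a proper subspace. ∎

LEMMA 4.2. *If $3k<2m$, the hypothesis of Lemma 4.1 holds for every $t$.*

*Proof.* Suppose first that $2k\le m$. Let $(a_{il})$ be the identity, except that $a_{1,k+1}=a_{k+1,1}=1/2$. The vectors $u_1$ and $u_{k+1}$ enter at least $k$ cycles apart, so $w_t=u_t$ for all $t$. In their plane the algorithm alternates two noncommuting projections of rank one, and $M_t\ne0$ for all $t$.

Now suppose that $m/3<n<m/2$. Put

$$X_1=u_m,\qquad X_2=u_{3n-m},\qquad Y=u_n,\qquad Z=u_{2n}.$$

Let these be unit vectors with mutual inner products $\varepsilon$. Let every other $u_i$ be a unit vector conjugate to all the rest. Those other vectors are their own directions and may be ignored.

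The four vectors enter in the order $X_2,Y,Z,X_1,X_2,\dots$, at intervals of $m-2n$, $n$, $m-2n$, $3n-m$ cycles. Comparing these intervals with $k=m-n$, we find from Lemma 2.1 that:

- $Y$ is conjugated against the latest directions from $X_1$ and $X_2$ only;
- $Z$ is conjugated against the latest direction from $Y$ only;
- $X_1$ is conjugated against the latest direction from $Z$ only;
- $X_2$ is conjugated against the latest directions from $Z$ and $X_1$ only.

We accordingly group the vectors as the columns of

$$U_0=(X_2),\quad U_1=(Y),\quad U_2=(Z),\quad U_3=(X_1,X_2),\quad U_{j+3}=U_j\ \ (j\ge1).$$

Put $D_0=U_0$ and $D_j=(I-\Pi_{j-1})U_j$, where $\Pi_j$ is the orthogonal projection onto the columns of $D_j$. The cycles of the $j$th group multiply the error by $I-\Pi_j$. We write $\langle D,U\rangle$ for $D^TAU$.

For fixed $j$ and $\varepsilon\to0$ we have $D_j=U_j+O(\varepsilon)$. In particular the directions are nonzero, $K_j=\langle D_j,D_j\rangle^{-1}=I+O(\varepsilon)$, and every entry of $\langle D_j,U_{j+1}\rangle$ is $\varepsilon+O(\varepsilon^2)$.

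Call a matrix function of $\varepsilon$ *positive* if it has the form $\varepsilon^\nu(K+O(\varepsilon))$, where $K$ has nonnegative entries and $K_{11}>0$. Products and transposes of positive matrices are positive. Let

$$C_j=\langle D_j,U_{j+2}\rangle=\langle D_j,D_{j+2}\rangle .$$

Since $U_{j+4}=U_{j+1}=D_{j+1}+\Pi_jU_{j+1}$, and $D_{j+2}$ is conjugate to $D_{j+1}$,

$$C_{j+2}=C_j^T\,K_j\,\langle D_j,U_{j+1}\rangle,\qquad j\ge0 .$$

We have $C_0=\varepsilon$ and $C_1=(\varepsilon-\varepsilon^2,\,0)$. Hence every $C_j$ is positive.

Take $e_0=X_1$. Let $z_j$ be the error after the $j$th group, and put $y_j=\langle D_{j+1},z_j\rangle$. Then $y_2=(1,0)^T+O(\varepsilon)$. For $j\ge2$ the vector $z_j$ is conjugate to $D_{j-1}$, so

$$\langle D_{j-1},z_{j+1}\rangle=-C_{j-1}K_{j+1}y_j .$$

The vector $z_{j+1}$ lies in the conjugate complement of $D_j$ and $D_{j+1}$ within our four-dimensional space. This complement has a basis of the form $U_{j+2}+O(\varepsilon)$, and both $D_{j-1}$ and $D_{j+2}$ are of the same form. It follows that

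$$y_{j+1}=-(I+O(\varepsilon))\,C_{j-1}K_{j+1}\,y_j .$$

Thus $(-1)^jy_j$ is positive for every $j\ge 2$. For any given $j$ we conclude that $z_j\ne0$ when $\varepsilon$ is small. ∎

THEOREM 4.3. *The following hold for almost every $A$ and almost every $p_0$. If $3k<2m$, no iterate equals $x^*$. If $3k\ge2m$, the first iterate equal to $x^*$ is $p_{2m-k}$.*

*Proof.* The first assertion follows from Lemmas 4.1 and 4.2, since there are only countably many $t$.

For the second, the directions $w_1,\dots,w_{m+n}$ are nonzero by Theorem 2.3 and its proof. Take $a_{ii}=1$ and $a_{il}=\varepsilon$ for $i\ne l$. For $k<t\le m$,

$$\langle w_{t-k},w_t\rangle=\langle w_{t-k},u_t\rangle=\varepsilon+O(\varepsilon^2)\neq0 .$$

The range of $M_{t-1}$ is conjugate to $w_{t-k}$, so it does not contain $w_t$. Hence $\operatorname{rank}M_m=\operatorname{rank}M_k=n$. Each cycle lowers the rank by at most one, so $M_{m+n-1}\ne0$; this last reason also covers $n=0$. Now apply Lemma 4.1. ∎

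**5. Termination under another order.** In this section only, the vectors $u_1,\dots,u_m$ are introduced according to a list which need not be periodic.

Think of the last $k$ directions as occupying places $1,\dots,k$, which are refilled in rotation. By Lemma 2.1, the new content of a place is the part of the entering vector conjugate to the other places.

Suppose that the entering vector is the same as in the preceding cycle. It then lies in the span of the places, so the new content is its component along the old content. The old direction is thus kept, unless it is conjugate to the repeated vector, in which case the place is emptied. We call this *passing over* the place.

THEOREM 5.1. *If $2k>m$, there is a list of at most $k(2n+1)$ vectors from $u_1,\dots,u_m$, independent of $f$, with which the algorithm terminates for almost every $A$ and every $p_0$.*

*Proof.* We have $n<k$. The list has three parts.

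1. Enter $u_1,\dots,u_k$ in places $1,\dots,k$.
2. For $i=n,\dots,1$, pass to place $i$ and enter $u_{m+1-i}$.
3. For $i=n,\dots,1$, pass to place $i+1$ and enter $u_i$. Call the resulting direction $z_i$.

Assume for now that passing never empties a place, except for places $n+2,\dots,k$ in part 3. Let $y_1,\dots,y_k$ be the contents of the places after part 2. They are mutually conjugate, and together with $u_1,\dots,u_n$ they span the space. When $y_j$ was formed, places $1,\dots,j-1$ spanned $u_1,\dots,u_{j-1}$. Hence $y_j$ is conjugate to these vectors.

In part 3, therefore, a direction $y_j$ leaves its place only when it is conjugate to every vector still to enter. By induction, each $z_i$ is conjugate to all the $y_j$ and to the earlier $z$'s. The span of the $y$'s and $z$'s contains $u_1,\dots,u_n$, so they form a conjugate basis. After part 2 the error is conjugate to every $y_j$. Part 3 searches along every $z_i$ and uses no direction outside this basis, so the final error is zero.

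Our assumption consists of finitely many conditions $\langle w,u\rangle\ne0$, where $w$ is a direction passed over and $u$ is the repeated vector. Each $w$ is a rational function of $A$. In every such condition, no place held a direction descended from $u$ when $w$ was formed. Indeed, in part 2 and at the start of part 3, $u$ first entered after $w$ was formed. Later in part 3, $u=u_i$ and $w$ is one of $y_1,\dots,y_{i-1},z_{i+1},\dots,z_n$, all formed while $u_i$ had no place.

Take $a_{ii}=1$ and $a_{il}=\varepsilon$ for $i\neq l$. Each direction, when formed, differs from its entering vector by $O(\varepsilon)$, and so $\langle w,u\rangle=\varepsilon+O(\varepsilon^2)\ne0$. The conditions therefore hold for almost every $A$. ∎

**6. Proof of superlinear convergence.** We return to the cyclical order and scale the $u_i$ so that $|u_i|=1$. Let $B$ be the matrix with zero diagonal and entries $|a_{il}|$ elsewhere, and let $\rho=\|B\|$ be its spectral norm. For coordinate vectors, $\rho$ is the spectral radius of the absolute value of the Jacobi matrix, the quantity which governs chaotic relaxation [1].

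Call a pair of integers $(s,l)$ *remote* if $l-s$ is congruent modulo $m$ to one of $k,\dots,m-1$. Our hypothesis is

$$\rho<\tfrac12(\sqrt2-1),\qquad a_{il}=0\ \text{ whenever }(i,l)\text{ and }(l,i)\text{ are both remote}. \tag{6.1}$$

**The second condition is vacuous when $2k>m$.** For smaller $k$ it describes a cyclic band matrix. We leave aside the trivial case $\rho=0$.

Let $d_t=w_t/|w_t|$, with $d_t=0$ if $w_t=0$, and let $g_s(l)=\langle d_s,u_l\rangle$. By Lemma 2.1, $g_t(t)=|w_t|$ and

$$\sum_{s=t-k+1}^{t}g_s(t)g_s(l)=a_{tl},\qquad t\ge1 . \tag{6.2}$$

For $t\le0$ the sum is zero. Put

$$\theta=2\sqrt{\rho(1+\rho)}<1,\qquad \eta^2=\frac{\rho}{1+2\rho},\qquad \sigma^2=1-\eta^2,$$

so that $\rho+\eta^2=\theta\eta\sigma$.

Define an $m\times m$ matrix $H_T$ with zero diagonal, indexed by residues modulo $m$, as follows. With $s$ running over the integers $s\equiv i$, $1\le s\le T$, let

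$$H_T(i,l)=\begin{cases}\sum_s\theta^{-s/m}|g_s(l)|&\text{if }(i,l)\text{ is remote},\\[2pt] \max_s|g_s(l)|&\text{otherwise}.\end{cases}$$

Empty sums and maxima are zero. In both cases $|g_s(l)|\le H_T(i,l)$.

LEMMA 6.1. *Under (6.1), $\|H_T\|\le\eta$ and $|w_T|\ge\sigma$ for all $T\ge1$.*

*Proof.* Write $H=H_{T-1}$ and assume that $\|H\|\le\eta$. Taking $l=t$ in (6.2) gives $g_t(t)\ge\sigma$ for $1\le t\le T$, because each column of $H$ has length at most $\eta$. We shall prove the entrywise inequality

$$\sigma H_T\le\theta^{-1}(B+H^TH). \tag{6.3}$$

The spectral norm is monotone on nonnegative matrices, so this gives $\|H_T\|\le(\rho+\eta^2)/(\theta\sigma)=\eta$.

Fix $j$ with $1\le j<m$. Let $t\le T$ run through one residue class, and put $l=t-j$ and $\pi_s=g_s(t)g_s(l)$. Then $|\pi_t|\ge\sigma|g_t(l)|$ for $t\ge 1$, and $(t,l)$ is remote exactly when $j\le n$.

In each case below, $\pi_t$ is expressed through terms $\pi_s$ with $t-m<s<t$ and $s\ne l$, each index occurring at most once. These indices represent distinct residues other than those of $t$ and $l$, so the terms are estimated by the $(t,l)$ entry of $H^TH$.

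*Case 1: $j\ge k$.* By (6.2),

$$\pi_t=a_{tl}-\sum_{s=t-k+1}^{t-1}\pi_s . \tag{6.4}$$

If $j>n$, this gives (6.3) at once. If $j\le n$, then $a_{tl}=0$ by (6.1), and every pair $(s,l)$ in the sum is remote. Multiply by $\theta^{-t/m}\le\theta^{-1}\theta^{-s/m}$ and sum over $t$ to obtain (6.3).

For $j<k$ we use symmetry. Subtracting (6.2) for the pair $(l,t)$ from (6.2) for $(t,l)$ gives

$$\sum_{s=l+1}^{t}\pi_s-\sum_{s=l-k+1}^{t-k}\pi_s=a_{tl}\chi_t , \tag{6.5}$$

where $\chi_t=1$ if $l\le0<t$ and $\chi_t=0$ otherwise. Thus $\chi_t\ne0$ for at most one $t$ in the class, and that $t$ is less than $m$.

*Case 2: $j<k$ and $j\le n$.* Every $(s,l)$ in the first sum of (6.5) is remote, and so is every $(s,t)$ in the second. Solve for $\pi_t$, multiply by $\theta^{-t/m}$, and sum over $t$ as in Case 1.

*Case 3: $n<j<k$.* Put $S_t=\sum_{s=l+n+1}^{t}\pi_s$. Then $S_{t-m}=\sum_{s=l-k+1}^{t-m}\pi_s$, and (6.5) becomes

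$$S_t-S_{t-m}=a_{tl}\chi_t+\sum_{s=t-m+1}^{t-k}\pi_s-\sum_{s=l+1}^{l+n}\pi_s .$$

Here $(s,t)$ is remote in the first sum and $(s,l)$ is remote in the second. Also $S_t=0$ for $t\le0$. Summing over $t,t-m,\dots$ bounds $|S_t|$ by $|a_{tl}|$ plus the terms of $(H^TH)(t,l)$ belonging to these two ranges of residues. Finally, $\pi_t=S_t-\sum_{s=l+n+1}^{t-1}\pi_s$, and this last sum involves a third range, disjoint from the other two. Hence (6.3) holds. ∎

THEOREM 6.2. *Under (6.1), and in particular if $2k>m$ and $\rho<\frac12(\sqrt2-1)$,*

$$|e_{t+m}|\le3\,\theta^{t/m}\,|e_t|\qquad\text{for all }t\ge0 .$$

*Proof.* Let $D=(d_{t+1},\dots,d_{t+m})$, and write $\langle D,D\rangle=I+L+L^T$ with $L$ strictly lower triangular. Let $t<s<r\le t+m$. If $r-s<k$, then $\langle d_s,d_r\rangle=0$. Otherwise $(s,r)$ is remote, and Lemma 2.1 gives

$$g_r(r)\langle d_s,d_r\rangle=g_s(r)-\sum_{q=r-k+1}^{r-1}g_q(r)\langle d_s,d_q\rangle . \tag{6.6}$$

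Let $\Gamma$ be the matrix of absolute values of the entries of $L^T$, and let $H=H_{t+m}$ with its indices in the same order. Then $\sigma\Gamma\le\theta^{t/m}H+\Gamma H$ entrywise. Since $\eta<\sigma/2$,

$$\|L\|\le\|\Gamma\|\le\theta^{t/m}\frac{\eta}{\sigma-\eta}\le\theta^{t/m}.$$

If $\|L\|\ge1/3$, the assertion follows from $|e_{t+m}|\le|e_t|$. Suppose that $\|L\|<1/3$. Write $e_{t+m}=e_t-Dc$, where $c$ is the vector of steps. Its Euclidean length is at most $|e_t|$, and $\langle D,e_t\rangle=(I+L)c$. Hence $\langle D,e_{t+m}\rangle=-L^Tc$. As $\langle D,D\rangle\ge\frac13I$, we obtain $|e_{t+m}|\le\sqrt3\,\|L\|\,|e_t|$. ∎

The next result shows that the condition $2k>m$ is sharp.

THEOREM 6.3. *Let $2k\le m$, $\rho\le1/5$ and $\gamma=\min_i|a_{i,i+k}|-4\rho^2>0$. Then $|e_t|\ge\gamma|e_{t-1}|$ for all $t>k$.*

*Proof.* Define $H_T$ by maxima in all off-diagonal entries, and take $\eta=2\rho$, $\sigma^2=1-\eta^2$. Case 3 above does not occur. Equations (6.4) and (6.5) give $\sigma H_T\le B+H^TH$ directly. Since $\rho+\eta^2\le\eta\sigma$ for $\rho\le1/5$, induction gives $\|H_T\|\le2\rho$.

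Now (6.4) with $j=n$ shows that $|g_s(s+k)|\ge\gamma$ for $s\ge1$. For $t>k$ it follows that $|\langle d_{t-k},d_t\rangle|=|g_{t-k}(t)|/|w_t|\ge\gamma$. Since $e_{t-1}$ is conjugate to $d_{t-k}$, we have $\langle e_{t-1},d_t\rangle^2\le(1-\gamma^2)|e_{t-1}|^2$. ∎

These hypotheses hold when all the off-diagonal $a_{il}$ equal a small $\varepsilon>0$, and they persist under small perturbations. Moreover $e_k\ne0$ unless $e_0$ lies in the span of $u_1,\dots,u_k$.

**7. Proof of convergence for convex functions.** Let $f$ now be strictly convex, with a minimum at $x^*$. Assume that its Hessian is Lipschitz continuous near $x^*$ and that its value $A$ at $x^*$ is positive definite. The inner product is that of $A$, with $|u_i|=1$. The symbols $w_t,d_t,g_t,P_t$ refer to the directions actually produced for $f$. Put

$$\delta_t=|e_{t-1}|+\beta_t+\dots+\beta_{t+k-1}.$$

Constants may depend on $f$ and the $u_i$, but not on $t$.

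LEMMA 7.1. *If $|e_0|$ and the $\beta$'s used so far are small, then cycle $t$ multiplies the error and each of $v^2,\dots,v^k$ by a matrix $P_t+O(\delta_t)$.*

*Proof.* The values $f(p_t)$ do not increase, so $|e_t|=O(|e_0|)$. By induction the earlier matrices have norm at most 2, so the vertices of the path are within $O(\delta_t)$ of $x^*$. The same holds for the minima $y^1,\dots,y^k$, because the values there are no larger.

Assume $v^1\ne0$ and put $y^0=x^*$. The derivative of $f$ in the direction $v^1$ vanishes at every $y^j$. Hence $(v^1)^TA_j(y^{j+1}-y^j)=0$, where $A_j=A+O(\delta_t)$ is the mean of the Hessian on the segment. Now $y^{j+1}-y^j$ differs by a multiple of $v^1$ from $v^{j+1}$, or from $e_{t-1}$ if $j=0$. It is therefore the image of that vector under the $A_j$-orthogonal projection along $v^1$. ∎

THEOREM 7.2. *Let $f$ be as above.*

(i) *If $3k\ge2m$ and $\delta=|e_0|+\max_{t\le2m}\beta_t$ is small, then $|e_{2m-k}|\le C\delta|e_0|$. Restarting every $2m-k$ cycles with $\beta_t=O(|e_0|)$ thus gives local quadratic convergence.*

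(ii) *If $A$ satisfies (6.1) and $\delta=|e_0|+\sum_t\beta_t$ is small, then without restarts $e_t\to0$ and $|e_{t+m}|=o(|e_t|)$.*

*Proof.* (i) For the quadratic with Hessian $A$, the first $2m-k$ directions are nonzero. By Lemma 7.1 and induction, the actual directions differ from them by $O(\delta)$. The product of the matrices acting on the error is then within $O(\delta)$ of the product in Theorem 2.3, which is zero.

(ii) Put $\Delta_t=\sum\delta_s$, summed over $s\ge1$ with $t-k<s\le t$. Define $H_T$ as in § 6 but with $\theta=1$, and take $\eta=\sin(\pi/8)$. We prove by induction on $T$ that $|w_T|\ge1/2$ and $\|H_T\|\le\eta$.

Assume this for smaller indices, and let $t\le T$ and $t-k<s<t$. After cycle $s$, the vector which becomes $w_t$ has inner product $O(\delta_s)$ with $d_s$. It then receives only bounded multiples of $d_{s+1},\dots,d_{t-1}$. Induction on $t$, through fewer than $k$ steps, gives $\langle d_s,w_t\rangle=O(\delta_s)$. Consequently

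$$w_t=u_t-\sum_{s=t-k+1}^{t-1}g_s(t)d_s+O(\Delta_t), \tag{7.1}$$

and, whenever $|w_t|\ge1/2$,

$$u_t=\sum_{s=t-k+1}^{t}g_s(t)d_s+O(\Delta_t). \tag{7.2}$$

Consider $m+k-1$ consecutive cycles before cycle $T$. Suppose that their projections $P_s$ reduce the squared length of a unit vector $e$ by $\Lambda$. The steps have total length at most $\sqrt{2m\Lambda}$, so $|\langle e,d_s\rangle|\le\sqrt{2m\Lambda}$ for each of these directions. By (7.2), $|\langle e,u_l\rangle|\le k\sqrt{2m\Lambda}+O(\delta)$ for all $l$. Since the $u_l$ form a basis, $\Lambda$ is bounded below by a positive constant. By Lemma 7.1 every such block of cycles reduces the error by a fixed factor. Therefore $\sum_{t\le T}\Delta_t=O(\delta)$, uniformly in $T$.

Now (7.1) gives $|w_T|^2\ge1-\eta^2-O(\delta)>1/4$. By (7.2), equation (6.2) holds for $t\le T$ with an additional term $O(\Delta_t)$. In the proof of (6.3) these terms are at worst summed over $t$. They thus add $O(\delta)$ to each entry of $B$ and subtract $O(\delta)$ from $\sigma^2=1-\eta^2$. Since

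$$\eta\sqrt{1-\eta^2}-\eta^2=\tfrac12(\sqrt2-1)>\rho,$$

we obtain $\|H_T\|\le\eta$ when $\delta$ is small. This completes the induction.

It follows that $e_t\to0$ and $\Delta_t\to0$. The remote numbers $g_s(l)$ are summable, so they also tend to zero. Equation (6.6) holds up to $O(\Delta_r)$ by (7.2), and it shows that $\langle d_s,d_r\rangle\to0$ as $s\to\infty$ for $0<r-s<m$. Hence the product of $m$ consecutive projections tends to zero, and Lemma 7.1 gives $|e_{t+m}|=o(|e_t|)$. ∎

## References

[1] D. Chazan and W. L. Miranker, *Chaotic relaxation*, Linear Algebra Appl., 2 (1969), pp. 199–222.

[2] D. Chazan and W. L. Miranker, *A nongradient and parallel algorithm for unconstrained minimization*, SIAM J. Control, 8 (1970), pp. 207–217.

[3] A. Jennings and M. A. Ajiz, *Incomplete methods for solving $A^TAx=b$*, SIAM J. Sci. Statist. Comput., 5 (1984), pp. 978–987.

[4] V. Patel, M. Jahangoshahi and D. A. Maldonado, *An implicit representation and iterative solution of randomly sketched linear systems*, SIAM J. Matrix Anal. Appl., 42 (2021), pp. 800–831.

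[5] M. J. D. Powell, *An efficient method for finding the minimum of a function of several variables without calculating derivatives*, Comput. J., 7 (1964), pp. 155–162.

[6] Y. Saad, *Krylov subspace methods for solving large unsymmetric linear systems*, Math. Comp., 37 (1981), pp. 105–126.

[7] F. Sloboda, *Parallel method of conjugate directions for minimization*, Aplikace matematiky, 20 (1975), pp. 436–446.

[8] R. Sun and Y. Ye, *Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version*, Math. Programming, 185 (2021), pp. 487–520.

[9] Y. Sun, D. Han and J. Xie, *Connecting randomized iterative methods with Krylov subspaces*, arXiv:2505.20602, 2025.

[10] W. I. Zangwill, *Minimizing a function without calculating derivatives*, Comput. J., 10 (1967), pp. 293–296.
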